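# AN EXACT CRITERION FOR BOULIGAND DIFFERENTIABILITY OF MINIMIZERS OF DEGENERATE CONIC PROGRAMS UNDER FULL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Robinson showed that a nondegenerate local minimizer of a polyhedrally constrained nonlinear program is Bouligand differentiable in the parameter if a strong second-order condition holds. We determine when the underlying first-order expansion survives degeneracy. For $C^2$ programs over a set that is locally $C^2$ diffeomorphic to a closed cone, we give three conditions on the first and second derivatives at the reference point that imply the expansion. They are also necessary if the perturbations include tilts and right-hand-side shifts and the cone is convex or a finite union of polyhedral convex cones. For convex polyhedra they amount to regularity, stationarity, the strong second-order condition, and constant rank *to first order*. The minimizer need not be Lipschitzian.

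Key words: Nonlinear programming, conic programming, sensitivity analysis, degeneracy, Bouligand derivative.

AMS 2020 Subject Classification: 90C31, 49J52.

**1. Introduction.** We study the dependence on $p$ of local solutions of

$$\text{minimize}_x\ f(x,p)\quad\text{subject to}\quad h(x,p)=0,\quad x\in C. \tag{1.1}$$

The parameter $p$ ranges over a real Banach space $P$, the set $C\subset\mathbb R^n$ is closed, and $f$ and $h$ take values in $\mathbb R$ and $\mathbb R^m$. Write $\mathcal F(p)$ for the feasible set. We fix $x_0\in\mathcal F(p_0)$ and assume that $f$ and $h$ are $C^2$ near $(x_0,p_0)$.

Robinson [13, Ths. 3.3, 3.5] treated a polyhedral convex $C$, with tangent cone $T$ at the local minimizer $x_0$. He assumed nondegeneracy, $h_x(x_0,p_0)[\operatorname{lin}T]=\mathbb R^m$, and positive definiteness of the Hessian of the Lagrangian on the affine hull of the critical cone. He proved that the local minimizer is then unique and Lipschitzian and, for finite-dimensional $P$, Bouligand differentiable (B-differentiable). Our subject is the last conclusion, which we separate from the others as follows.

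DEFINITION 1.1: The point $x_0$ is *B-stable* if there are a compact neighborhood $W$ of $x_0$ and a continuous, positively homogeneous $d:P\to\mathbb R^n$ with the following properties. The set $M(p)$ of minimizers of $f(\cdot,p)$ on $W\cap\mathcal F(p)$ is nonempty for $p$ near $p_0$, $M(p_0)=\{x_0\}$, and

$$\sup_{x\in M(p)}\|x-x_0-d(p-p_0)\|=o(\|p-p_0\|).$$

When $M$ is single-valued and Lipschitzian, this is B-differentiability in the sense of [13], by Theorem A.2 of that paper.

Much is known without nondegeneracy; see the survey [10]. For ordinary nonlinear programs, Kojima [7] obtained a unique, continuous minimizer from the Mangasarian–Fromovitz condition and the strong second-order condition at every multiplier. Derivatives along individual rays were computed by Shapiro [16] and Dempe [5], and for conic constraints in [3, Chs. 4, 5]. They need not give an approximation that is uniform in the direction. The established ways to secure uniformity are a strict constraint qualification, which makes the multiplier unique [3], and the constant rank condition. Under the latter and Kojima's hypotheses, Ralph and Dempe [11] proved that the minimizer is piecewise smooth, hence B-differentiable; see also Kyparisis [8] and Liu [9]. These conditions are sufficient but not necessary.

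Characterizations are available for Lipschitz stability [2, 6], but they involve information at neighboring points. Klatte and Kummer [6] showed that this is unavoidable: no fixed number of derivatives at the reference point decides that property. We shall show that, under the assumptions described next, two derivatives decide B-stability.

We assume throughout that $C$ is *conical* at $x_0$. This means that there are a closed cone $T$, not necessarily convex, and a local $C^2$ diffeomorphism $\chi$ with $\chi(0)=x_0$ and $\chi'(0)=I$, such that $\chi(y)\in C$ exactly when $y\in T$. Finite unions of convex polyhedra, such as complementarity sets, are conical with $\chi$ a translation. The $C^2$-cone reducible sets of [3, §3.4.4], which include second-order and semidefinite cones, are conical with $T$ convex: one completes the reducing submersion to a diffeomorphism.

We call the parametrization *full* if for each $(u,v)\in\mathbb R^m\times\mathbb R^n$ some $q\in P$ satisfies

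$$h_pq=-u,\qquad f_{xp}q=-v,\qquad h_{xp}q=0. \tag{1.2}$$

Derivatives written without arguments are evaluated at $(x_0,p_0)$. Fullness holds whenever the parameters include the shifts $h-u$ and the tilts $f-\langle v,x\rangle$.

Composition with $\chi$ affects neither fullness, nor B-stability, nor $d$. We therefore take $x_0=0$, $p_0=0$ and $C=T$ from now on. Any curvature of $C$ is then carried by the second derivatives of $f$ and $h$.

Section 2 introduces three conditions and interprets them. Section 3 proves that they imply B-stability for every parametrization. It also proves that they are necessary for full parametrizations, provided $T$ is convex, or is a finite union of polyhedral convex cones, or the linearized problem has a Lipschitzian value function. No constraint qualification is presupposed. To our knowledge this characterization is new even for ordinary nonlinear programs, where it strictly weakens the hypotheses used for B-differentiability in [11]. Two auxiliary lemmas are proved in the Appendix.

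**2. Properties of the linearized problem.** Here we state the three conditions, translate them into linear algebra when $T$ is polyhedral and convex, and compare them with familiar hypotheses in two groups of examples.

Put $c:=f_x$, $D:=h_x$ and $B:=-h_p$. For $b\in\mathbb R^m$, let $\sigma(b)$ be the infimum and $S(b)$ the solution set of

$$\text{minimize}_y\ \{\langle c,y\rangle\mid Dy=b,\ y\in T\}. \tag{2.1}$$

Both are positively homogeneous. We call $S$ lower semicontinuous at $b$ if $\operatorname{dist}(y,S(b'))\to0$ as $b'\to b$, for each $y\in S(b)$.

Suppose $\sigma$ is finite and Lipschitzian, so that $S$ has closed graph. Let $\Lambda(b)$ be the generalized gradient of $\sigma$ at $b$: the convex hull of all limits of gradients $\nabla\sigma(b_k)$ with $b_k\to b$. The multifunction $\Lambda(\cdot)$ has closed graph and nonempty, uniformly bounded values, and it is the usual subdifferential when $\sigma$ is convex [4, Ch. 2]. Homogeneity gives $\Lambda(tb)=\Lambda(b)$ for $t>0$. Lebourg's mean value theorem [4, Th. 2.3.7] states that

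$$\sigma(b)-\sigma(b')=\langle\lambda,b-b'\rangle\quad\text{for some }\lambda\in\Lambda(b''),\ b''\in[b,b']. \tag{2.2}$$

Define

$$F(y,q):=\tfrac12f_{xx}yy+f_{xp}yq,\qquad H(y,q):=\tfrac12h_{xx}yy+h_{xp}yq,\qquad Q_\lambda:=F-\langle\lambda,H\rangle .$$

Our conditions are these.

**(A1)** The function $\sigma$ is finite and Lipschitzian, every $S(b)$ is nonempty and convex, and $S$ is lower semicontinuous at each point of $\operatorname{im}B$.

**(A2)** For $q\in P$ and $\lambda\in\Lambda(Bq)$, the function $Q_\lambda(\cdot,q)$ is strictly convex on $S(Bq)$.

**(A3)** For $q\in P$ and $\lambda,\lambda'\in\Lambda(Bq)$, the function $\langle\lambda-\lambda',H(\cdot,q)\rangle$ is constant on $S(Bq)$.

For convex $T$ they can be expressed through multipliers. Let $T^*$ be the cone of vectors having nonnegative inner product with all of $T$, and put

$$g_\lambda:=c-D^*\lambda,\qquad \Lambda:=\{\lambda\mid g_\lambda\in T^*\},\qquad T_\lambda:=\{y\in T\mid\langle g_\lambda,y\rangle=0\}.$$

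We also write $V_\lambda:=\operatorname{span}T_\lambda$ and $K_\lambda:=V_\lambda\cap\ker D$.

LEMMA 2.1: *Let $T$ be convex. Then $\sigma$ is finite if and only if $DT=\mathbb R^m$ and $\Lambda\ne\emptyset$. In that case $\sigma$ is Lipschitzian, $\Lambda=\Lambda(0)$ is compact, and for $y\in T$,*

$$y\in S(Dy)\text{ and }\lambda\in\Lambda(Dy)\iff\lambda\in\Lambda\text{ and }y\in T_\lambda. \tag{2.3}$$

*In particular, $S(b)=T_\lambda\cap D^{-1}(b)$ for each $\lambda\in\Lambda(b)$.*

PROOF: The function $\sigma$ is convex and positively homogeneous, and it is less than $+\infty$ exactly on $DT$. Its linear minorants are the functions $\langle\lambda,\cdot\rangle$ with $\lambda\in\Lambda$. A finite sublinear function is Lipschitzian and is the maximum of its linear minorants, and its subgradients at $b$ are the minorants attaining that maximum. This gives all the claims before (2.3). For (2.3), observe that when $\lambda\in\Lambda$ both brackets in

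$$\langle g_\lambda,y\rangle=[\langle c,y\rangle-\sigma(Dy)]+[\sigma(Dy)-\langle\lambda,Dy\rangle]$$

are nonnegative. ∎

PROPOSITION 2.2: *Let $T$ be polyhedral and convex. The following three conditions together imply (A1)–(A3), and the converse holds if $B$ is onto.*

**(P1)** *$DT=\mathbb R^m$ and $\Lambda\neq\emptyset$.*

**(P2)** *$Q_\lambda(w,0)>0$ whenever $\lambda\in\Lambda$ and $0\ne w\in K_\lambda$.*

**(P3)** *Whenever $\lambda\in\Lambda$, $y\in V_\lambda$, $q\in P$ and $Dy=Bq$, one has*

$$(h_{xx}y+h_{xp}q)K_\lambda\subset DV_\lambda .$$

PROOF: Assume (P1)–(P3). The linear programs (2.1) have finite values, so they are solvable. Hoffman's bound [3, Th. 2.200] says that the distance to the solution set of a consistent linear system is at most a constant, depending only on the matrix, times the residual. Applied to the system $y\in T$, $Dy=b$, $\langle c,y\rangle\le\sigma(b)$, it shows that $S$ is lower semicontinuous. Thus (A1) holds. For $\lambda\in\Lambda(b)$, differences of points of $S(b)$ lie in $K_\lambda$, so (P2) gives (A2).

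For (A3), take $\lambda\in\operatorname{ri}\Lambda(Bq)$. If $y\in T_\lambda$, the affine function $\lambda'\mapsto\langle g_{\lambda'},y\rangle$ is nonnegative on $\Lambda(Bq)$ and zero at $\lambda$, hence zero throughout. Therefore $\lambda'-\lambda\perp DV_\lambda$ for all $\lambda'\in\Lambda(Bq)$. By (P3), the function $\langle\lambda'-\lambda,H(\cdot,q)\rangle$ has zero derivative along every segment in $S(Bq)$. This proves (A3).

Conversely, assume (A1)–(A3) with $B$ onto. Lemma 2.1 gives (P1). Let $\lambda\in\Lambda$, and choose $y\in\operatorname{ri}T_\lambda$ and $q$ with $Bq=Dy$. By (2.3), $\lambda\in\Lambda(Bq)$ and $S(Bq)$ contains a neighborhood of $y$ in $y+K_\lambda$. Hence (A2) gives (P2).

Now let $\mu\perp DV_\lambda$. Each of the finitely many generators of $T$ either lies in $T_\lambda$ or has positive inner product with $g_\lambda$. So for small $\varepsilon>0$ we have $\lambda+\varepsilon\mu\in\Lambda$, and then $\lambda+\varepsilon\mu\in\Lambda(Bq)$ by (2.3). Condition (A3) yields

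$$\langle\mu,(h_{xx}y+h_{xp}q)w\rangle=0\qquad(w\in K_\lambda).$$

The pairs $(y,q)$ used here form a nonempty open subset of the subspace $\{(y,q)\in V_\lambda\times P\mid Dy=Bq\}$. By linearity the identity holds on all of that subspace, which is (P3). ∎

Condition (P1) says that $x_0$ is regular and stationary. Condition (P3) involves $\lambda$ only through the face $T_\lambda$, so it is a finite list of linear conditions. It holds if $h_x(x,p)$ has locally constant rank on each $V_\lambda$. Indeed, if $A(t)$ is a $C^1$ curve of matrices of constant rank, any $w\in\ker A(0)$ extends to a $C^1$ curve $w(t)\in\ker A(t)$, and then $A'(0)w=-A(0)w'(0)$. In this sense (P3) is constant rank to first order.

Under the hypotheses of [13, Th. 3.5] the multiplier is unique and $DV_\lambda=\mathbb R^m$, so (P3) is automatic. Moreover $K_\lambda$ is the affine hull of the critical cone, so (P2) is the second-order hypothesis made there.

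*Example I: Ordinary nonlinear programs.* Write inequality constraints as equations with nonnegative slacks. Then $V_\lambda$ is defined by the vanishing of the slacks whose multipliers are nonzero. Condition (P1) is the Mangasarian–Fromovitz condition together with stationarity, and (P2) is the strong second-order condition at every multiplier. The rank of $h_x$ on $V_\lambda$ differs by a constant from the rank of the gradients of the equations and of the inequalities with nonzero multipliers. Thus the hypotheses of [11] imply (P1)–(P3).

The implication is strict. Consider the following simplified form of an example of Robinson [12], with $p=(s,u,v)$ and a smooth function $a$ satisfying $a(0)=0$:

$$f=\tfrac12x_1^2+x_2-\langle v,x\rangle,\qquad h=x_2-x_3-a(s)x_1-u,\qquad T=\mathbb R\times\mathbb R^2_+ .$$

The parametrization is full, $\Lambda=[0,1]$, $S(b)=\mathbb R\times\{(b^+,b^-)\}$, and $H(y,(s,u,v))=-a'(0)sy_1$. Conditions (A1) and (A2) hold, and (A3) holds exactly when $a'(0)=0$.

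For $v=0$, the optimal $x_1$ minimizes $\frac12x_1^2+\max\{0,a(s)x_1+u\}$. It equals $0$ when $u=0$, and $-a(s)$ when $u=a(s)^2$. Take $a(s)=s^2$. Then all our conditions hold, although the multiplier is not unique and the constant rank condition fails. The minimizer is not Lipschitzian, since a change of $s^4$ in $u$ moves $x_1$ by $s^2$.

*Example II: Nonpolyhedral cones.* Let $T$ be convex, and assume the strict constraint qualification: $DT_\lambda=\mathbb R^m$ for some $\lambda\in\Lambda$. Then $\sigma=\langle\lambda,\cdot\rangle$, so (A3) is automatic. Also $S(b)+S(u)\subset S(b+u)$. Nonnegative combinations of fixed solutions for the signed coordinate vectors give points of $S(u)$ of norm $O(\|u\|)$. Hence (A1) holds.

The conditions also allow many multipliers. Consider minimizing $\varphi(\xi,p)+\|\gamma(\xi,p)\|$ over $\xi\in\mathbb R^l$, where $\gamma$, $\gamma_\xi$ and $\varphi_\xi$ vanish at $(0,0)$. With $L:=\{(z,r)\mid\|z\|\le r\}$, take $T=\mathbb R^l\times L$, $f=\varphi+r$ and $h=z-\gamma$. Then $\sigma(b)=\|b\|$, $\Lambda$ is the unit ball, and $S(b)=\mathbb R^l\times\{(b,\|b\|)\}$, so (A1) holds. Conditions (A2) and (A3) together say that $\varphi_{\xi\xi}$ is positive definite, $\gamma_{\xi\xi}=0$, and $\gamma_{\xi p}q=0$ whenever $\gamma_pq=0$.

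Finally, (A1) can fail at a regular stationary point. Let (2.1) be

$$\text{minimize}\ \{r+s\mid z+(s,0)=b,\ (z,r)\in L\subset\mathbb R^3,\ s\ge0\}.$$

Here $DT=\mathbb R^2$, $c\in\operatorname{int}T^*$ and $S(0)=\{0\}$. For $b=(1,0)$ every $s\in[0,1]$ is optimal, while for $b=(1,\varepsilon)$ with $\varepsilon\neq0$ only $s=0$ is optimal. Thus $S$ is not lower semicontinuous.

**3. Bouligand differentiability of a minimizer.** We now return to (1.1). The analysis rests on two lemmas: one compares feasible points belonging to the same parameter, and the other constructs such points. Comparison of second-order expansions is a standard technique [3, 16]. Here it must be carried out while the direction of perturbation varies.

Put $Jq:=(Bq,f_{xp}q,h_{xp}q)$. This continuous linear map has finite rank, and $F$, $H$ and $S(Bq)$ depend on $q$ only through $Jq$. We shall work with sequences satisfying

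$$t_k>0,\quad t_k\to0,\quad\{q_k\}\text{ bounded},\quad Jq_k\to Jq,\quad p_k:=t_kq_k. \tag{3.1}$$

Every bounded sequence $\{q_k\}$ has a subsequence with $Jq_k\to Jq$ for some $q\in P$. Uniformly for bounded $(y,q)$, Taylor's formula gives

$$\begin{aligned}
h(ty,tq)&=t(Dy-Bq)+t^2[H(y,q)+\tfrac12h_{pp}qq]+o(t^2),\\
f(ty,tq)&=f(0,0)+t(\langle c,y\rangle+f_pq)+t^2[F(y,q)+\tfrac12f_{pp}qq]+o(t^2).
\end{aligned} \tag{3.2}$$

LEMMA 3.1: *Let $\sigma$ be finite and Lipschitzian, and assume (3.1). Suppose $y_k\to y$ and $z_k\to z$, where*

$$t_ky_k,\ t_kz_k\in\mathcal F(p_k),\qquad z_k\in S(Dz_k),\qquad f(t_ky_k,p_k)\le f(t_kz_k,p_k).$$

*Then $y,z\in S(Bq)$, and $Q_\lambda(y,q)\le Q_\lambda(z,q)$ for some $\lambda\in\Lambda(Bq)$. If $Dz_k=Bq$ for all $k$ and $\sigma$ is differentiable at $Bq$, one can take $\lambda=\nabla\sigma(Bq)$.*

PROOF: Write $\Delta F:=F(y,q)-F(z,q)$, and define $\Delta H$ likewise. By (3.2), $Dy=Dz=Bq$ and

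$$D(y_k-z_k)=-t_k\Delta H+o(t_k),\qquad\langle c,y_k-z_k\rangle\le-t_k\Delta F+o(t_k).$$

Since $S$ has closed graph, $z\in S(Bq)$. Since $y\in T$ and $\langle c,y\rangle\le\langle c,z\rangle$, also $y\in S(Bq)$. Further,

$$\sigma(Dy_k)-\sigma(Dz_k)\le\langle c,y_k-z_k\rangle\le-t_k\Delta F+o(t_k).$$

By (2.2), the left side is $\langle\lambda_k,D(y_k-z_k)\rangle$, where a subsequence of $\{\lambda_k\}$ converges to some $\lambda\in\Lambda(Bq)$. Along that subsequence it equals $-t_k\langle\lambda,\Delta H\rangle+o(t_k)$. In the differentiable case the same expression holds with $\lambda=\nabla\sigma(Bq)$, by the definition of the derivative. Dividing by $t_k$ gives $\Delta F-\langle\lambda,\Delta H\rangle\le0$. ∎

LEMMA 3.2: *Assume (A1) and (3.1), and let $z\in S(Bq)$. Then there are $z_k\to z$ such that $z_k\in S(Dz_k)$ and $t_kz_k\in\mathcal F(p_k)$ for large $k$.*

PROOF: Let $U$ be a closed ball about $z$. By (3.2), the continuous functions $\beta_k(y):=Dy-t_k^{-1}h(t_ky,p_k)$ converge to $Bq$ uniformly on $U$. For large $k$, therefore, the multifunction $y\mapsto U\cap S(\beta_k(y))$ on $U$ has nonempty convex values and closed graph. Kakutani's theorem gives a fixed point $z_k$. It satisfies $Dz_k=\beta_k(z_k)$, that is, $h(t_kz_k,p_k)=0$. Now let the radius of $U$ tend to zero sufficiently slowly with $k$. ∎

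These lemmas lead to our main result.

THEOREM 3.3: *Let $f$ and $h$ be $C^2$, and let $C$ be conical at $x_0$.*

*a. If (A1)–(A3) hold, then $x_0$ is B-stable. For every $q\in P$ and every $\lambda\in\Lambda(Bq)$, the vector $d(q)$ is the unique solution of*

$$\text{minimize}_y\ \{Q_\lambda(y,q)\mid y\in S(Bq)\}. \tag{3.3}$$

*b. Let the parametrization be full. Suppose that $T$ is convex, or that $T$ is a finite union of polyhedral convex cones, or that $\sigma$ is finite and Lipschitzian. Then $x_0$ is B-stable if and only if (A1)–(A3) hold.*

PROOF (a): By (A2), the Hessian of $Q_\lambda(\cdot,q)$ is positive definite on the subspace parallel to the closed convex set $S(Bq)$. So (3.3) has a unique solution $d(q)$, and by (A3) it does not depend on $\lambda$. The function $d$ is positively homogeneous, so $d(0)=0$, and it depends only on $Jq$.

Suppose $Jq_k\to Jq$ and $d(q_k)\to y$. Then $y\in S(Bq)$. By (A1) choose $z_k\in S(Bq_k)$ with $z_k\to d(q)$. Along a subsequence, choose $\lambda_k\in\Lambda(Bq_k)$ converging to some $\lambda\in\Lambda(Bq)$. Passing to the limit in $Q_{\lambda_k}(d(q_k),q_k)\le Q_{\lambda_k}(z_k,q_k)$ shows that $y=d(q)$. By Lemma A.1, $d$ is a continuous function of $Jq$, and $\|d(q)\|\le\kappa\|q\|$ for some $\kappa$.

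Next, $0$ is a strict local minimizer for $p=0$. Otherwise there are nonzero $x_k\in\mathcal F(0)$ with $x_k\to0$, $f(x_k,0)\le f(0,0)$, and $x_k/\|x_k\|\to y$. Apply Lemma 3.1 with $t_k=\|x_k\|$, $q_k=0$ and $z_k=0$. It shows that the unit vector $y$ solves (3.3) for $q=0$, contradicting $d(0)=0$. Choose a closed ball $W$ about $0$ such that $M(0)=\{0\}$.

Given any $p_k\to0$, apply Lemma 3.2 along a subsequence, with $t_k=\|p_k\|+1/k$. It yields points of $\mathcal F(p_k)$ tending to $0$. Consequently $M(p)$ is nonempty for small $p$, and every limit point of its elements as $p\to0$ lies in $M(0)$. So $M(p)$ shrinks to $\{0\}$.

Finally, let $0\ne p_k\to0$ and $x_k\in M(p_k)$. Put

$$t_k:=\|x_k\|+\|p_k\|,\qquad y_k:=x_k/t_k,\qquad q_k:=p_k/t_k.$$

Each subsequence has a further subsequence along which (3.1) holds and $y_k\to y$. Use Lemma 3.2 with $z=d(q)$. For large $k$ the points $t_kz_k$ lie in $W$, so Lemma 3.1 applies and shows that $y$ solves (3.3). Hence $y=d(q)=\lim d(q_k)$. It follows that $\|x_k-d(p_k)\|=o(t_k)$ along the whole sequence. This gives $t_k\le(1+\kappa)\|p_k\|+o(t_k)$, so the error is $o(\|p_k\|)$, as required.

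(b): Only necessity remains. Let $x_0$ be B-stable, with $d$ as in Definition 1.1. By (1.2) there is a linear map $e:\mathbb R^m\times\mathbb R^n\to P$ with $Je(u,v)=(u,-v,0)$. Thus

$$B(q+e(u,v))=Bq+u,\qquad Q_\lambda(y,q+e(u,v))=Q_\lambda(y,q)-\langle v,y\rangle. \tag{3.4}$$

*Step 1: $d(q)\in S(Bq)$, and $\sigma$ is Lipschitzian.* The sets $t^{-1}M(tq)$ converge to $\{d(q)\}$ as $t\downarrow0$, so $d(q)\in T$ and $Dd(q)=Bq$. Let $z\in T$ satisfy $Dz=Bq$, and put $t_k=1/k$. By (3.2), the maps

$$u\mapsto u+t_k^{-1}h\big(t_kz,\,t_k[q+e(u,0)]\big)$$

tend to zero uniformly on the unit ball. For large $k$, Brouwer's theorem gives fixed points $u_k\to0$. With $q_k:=q+e(u_k,0)$ and $p_k:=t_kq_k$, we then have $t_kz\in W\cap\mathcal F(p_k)$. Choose $t_ky_k\in M(p_k)$. By B-stability,

$$y_k\to d(q),\qquad f(t_ky_k,p_k)\le f(t_kz,p_k). \tag{3.5}$$

Hence $\langle c,d(q)\rangle\le\langle c,z\rangle$, which proves $d(q)\in S(Bq)$.

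In particular, $\sigma(b)=\langle c,d(e(b,0))\rangle$ is finite and continuous. If $T$ is convex, Lemma 2.1 shows that $\sigma$ is Lipschitzian. If $T$ is a finite union of polyhedral convex cones, linear programming duality shows that $\sigma$ agrees at each point with one of finitely many linear functions. A continuous function of this kind is called piecewise linear, and it is Lipschitzian [15, §2.2].

We may now apply Lemma 3.1 to (3.5), with $z_k=z$. For every $q\in P$ and $z\in S(Bq)$ we obtain

$$Q_\lambda(d(q),q)\le Q_\lambda(z,q)\quad\text{for some }\lambda\in\Lambda(Bq), \tag{3.6}$$

and we can take $\lambda=\nabla\sigma(Bq)$ when that gradient exists.

*Step 2: passage to all multipliers.* Fix $q$, and put $b:=Bq$ and $\delta(v):=d(q+e(0,v))$. Let $Z\subset S(b)$ be the closure of the range of $\delta$. Suppose $u_j\to0$ and $\nabla\sigma(b+u_j)\to\lambda$. Apply (3.6) at $q+e(u_j,v)$ with $z=d(q+e(u_j,v'))$, and let $j\to\infty$. By (3.4) and continuity of $d$, we obtain the following inequality for $z=\delta(v')$, and hence for all $z\in Z$:

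$$Q_\lambda(\delta(v),q)-\langle v,\delta(v)\rangle\le Q_\lambda(z,q)-\langle v,z\rangle. \tag{3.7}$$

It is affine in $\lambda$, so it holds for every $\lambda\in\Lambda(b)$. Lemma A.2 now shows that $Z$ is convex, that each $Q_\lambda(\cdot,q)$ with $\lambda\in\Lambda(b)$ is strictly convex on $Z$, and that $\delta$ maps onto $Z$.

*Step 3: $Z=S(b)$.* Let $z\in S(b)$, let $y$ be its nearest point in $Z$, and put $\nu:=z-y$. Fix $\bar\lambda\in\Lambda(b)$, and for $s\geq0$ put $v_s:=\nabla_yQ_{\bar\lambda}(y,q)+s\nu$. Since $\nu$ is normal to $Z$ at $y$, Lemma A.2 gives $\delta(v_s)=y$. By (3.6) at $q+e(0,v_s)$, some $\lambda_s\in\Lambda(b)$ satisfies

$$\langle v_0,\nu\rangle+s\|\nu\|^2\le Q_{\lambda_s}(z,q)-Q_{\lambda_s}(y,q).$$

The right side is bounded as $s\to\infty$, so $\nu=0$.

*Step 4: the three conditions.* Steps 2 and 3 give convexity of $S(b)$ and (A2). Each $z\in S(b)$ equals $\delta(v)$ for some $v$. It is therefore the limit, as $u\to0$, of the points $d(q+e(u,v))\in S(b+u)$. Since $B$ is onto, (A1) follows.

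If $z=\delta(v)$ lies in $\operatorname{ri}S(b)$, then by (3.7) the vector $\nabla_yQ_\lambda(z,q)-v$ is orthogonal to $S(b)-z$ for every $\lambda\in\Lambda(b)$. Thus $Q_\lambda(\cdot,q)-Q_{\lambda'}(\cdot,q)$ has zero derivative along $S(b)$ at every relative interior point. This proves (A3). ∎

The hypotheses of [13, Th. 3.5] restrict only the unperturbed problem. We can now identify the weakest hypotheses of that kind that give B-stability.

COROLLARY 3.4: *Let $T$ be convex or a finite union of polyhedral convex cones, and fix $f(\cdot,p_0)$ and $h(\cdot,p_0)$. Then $x_0$ is B-stable for every $C^2$ parametrization of these functions if and only if $\sigma$ is finite and Lipschitzian and, for every $b\in\mathbb R^m$:*

*(i) $S(b)$ is nonempty and convex, and $S$ is lower semicontinuous at $b$;*

*(ii) $Q_\lambda(\cdot,0)$ is strictly convex on $S(b)$ for each $\lambda\in\Lambda(b)$;*

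*(iii) at least one of $S(b)$ and $\Lambda(b)$ is a singleton.*

PROOF: These conditions imply (A1)–(A3) for any parametrization. For the converse, use the full parametrization $f(x,0)-\langle v,x\rangle$, $h(x,0)+Ax-u$, whose parameters are $u$, $v$ and the matrix $A$. Theorem 3.3 gives (A1) and (A2), and hence everything except (iii). Subtracting the instances of (A3) at $(b,0,A)$ and $(b,0,0)$ gives

$$\langle\lambda-\lambda',A(y-y')\rangle=0\qquad(\lambda,\lambda'\in\Lambda(b),\ y,y'\in S(b)).$$

Since $A$ is arbitrary, (iii) follows. ∎

In the polyhedral setting of [13] the conclusions can be strengthened. The uniqueness and continuity in part (b) below are essentially Kojima's [7]. We include a proof because (P2) is stated through faces rather than through a system of inequalities.

THEOREM 3.5: *Let $f$ and $h$ be $C^2$, and let $C$ be polyhedral and convex.*

*a. Conditions (P1)–(P3) imply that $x_0$ is B-stable. For a full parametrization they are equivalent to B-stability.*

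*b. Under (P1)–(P3), there is a neighborhood of $x_0$ in which (1.1) has exactly one local minimizer $X(p)$ for each $p$ near $p_0$. The function $X$ is continuous, and $d$ is piecewise linear.*

*c. If, in addition to (P1)–(P3), $B$ is onto and the second derivatives of $f$ and $h$ are Lipschitzian, then*

$$X(p)=x_0+d(p-p_0)+O(\|p-p_0\|^2).$$

PROOF: Part (a) combines Proposition 2.2 with Theorem 3.3.

For the rest we use the following standard consequences of regularity [3, Ths. 2.87, 3.9, Prop. 4.43]. Let $(x,p)$ be near $(0,0)$, with $x\in\mathcal F(p)$. Then $\operatorname{dist}(x,\mathcal F(p'))\to0$ as $p'\to p$. If $x$ is a local minimizer, it has a multiplier $\mu$:

$$g:=f_x(x,p)-h_x(x,p)^*\mu\in T^*,\qquad\langle g,x\rangle=0. \tag{3.8}$$

These multipliers are uniformly bounded, and their limit points as $(x,p)\to(0,0)$ lie in $\Lambda$.

(b): Suppose that $p_k\to0$ and that $x_k\ne x_k'$ are local minimizers tending to $0$, with $f(x_k',p_k)\le f(x_k,p_k)$. Let $\mu_k$ and $g^k$ satisfy (3.8) at $x_k$, and put $\tau_k:=\|x_k'-x_k\|$. We may assume that $\mu_k\to\lambda\in\Lambda$ and $(x_k'-x_k)/\tau_k\to w$. Then $Dw=0$. Expanding $f-\langle\mu_k,h\rangle$ about $x_k$ gives

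$$0\ge\langle g^k,x_k'\rangle+\tau_k^2[Q_\lambda(w,0)+o(1)].$$

The first term is nonnegative. Hence $Q_\lambda(w,0)\le0$ and $\langle g^k,x_k'\rangle=O(\tau_k^2)$.

Write $T=\{y\mid\langle a_i,y\rangle\ge0\text{ for all }i\}$, with finitely many $a_i$. By Carathéodory's theorem we may assume that $g^k=\sum_{i\in I}\alpha_{ki}a_i$, with $\alpha_{ki}\ge0$ and a fixed linearly independent family $\{a_i\}_{i\in I}$. Then $\alpha_{ki}\to\alpha_i$, and $T_\lambda$ is cut out of $T$ by the equations $\langle a_i,y\rangle=0$ for which $\alpha_i>0$. For these $i$ and large $k$ we have $\langle a_i,x_k\rangle=0$ and $\langle a_i,x_k'\rangle=O(\tau_k^2)$. Thus $x_k\in T_\lambda$ and, by Hoffman's bound, $\operatorname{dist}(x_k',T_\lambda)=O(\tau_k^2)$. It follows that $w\in K_\lambda$, contradicting (P2).

For small $p$ the elements of $M(p)$ are local minimizers near $0$, so $M(p)=\{X(p)\}$. Since $\operatorname{dist}(X(p),\mathcal F(p'))\to0$ as $p'\to p$, every limit point of $X(p')$ belongs to $M(p)$. Thus $X$ is continuous.

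Given $q$, choose a vertex $\lambda$ of the polytope $\Lambda$ that lies in $\Lambda(Bq)$. Let $G$ be the face of $T_\lambda$ with $d(q)\in\operatorname{ri}G$. Then $y=d(q)$ satisfies

$$y\in\operatorname{span}G,\qquad Dy=Bq,\qquad\nabla_yQ_\lambda(y,q)\perp(\operatorname{span}G)\cap\ker D.$$

This system is linear in $(y,Jq)$, and by (P2) it has at most one solution $y$. There are finitely many pairs $(\lambda,G)$. So $d$ is a piecewise linear, hence Lipschitzian, function of $Jq$.

(c): For small $p\neq0$ put $t:=\|p\|$, $q:=p/t$ and $y:=X(p)/t$. The vector $y$ is bounded, and the quantities in (3.8) satisfy

$$g=g_\mu+t\nabla_yQ_\mu(y,q)+O(t^2). \tag{3.9}$$

Let $G$ be the face of $T$ with $y\in\operatorname{ri}G$, so that $g\in T^*\cap G^\perp$. For small $p$ the set $\Lambda_G:=\{\lambda\mid g_\lambda\in T^*\cap G^\perp\}$ is nonempty. Indeed, there are finitely many faces, and if $G$ occurs along a sequence $p_k\to0$, then any limit point of the multipliers lies in $\Lambda_G$. Hoffman's bound now gives $\lambda\in\Lambda_G$ with $\lambda-\mu=O(t)$. By (2.3), $y\in S(Dy)$ and $\lambda\in\Lambda(Dy)$.

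Since $Dy=Bq+O(t)$ and $B$ is onto, there is $q'=q+O(t)$ with $Bq'=Dy$. Put $z:=d(q')$. Both $y$ and $z$ lie in $S(Dy)$, so $z-y\in K_\lambda$ and $\langle g_\mu,z-y\rangle=0$. From $\langle g,z-y\rangle\ge0$ and (3.9) we get

$$\langle\nabla_yQ_\lambda(y,q'),z-y\rangle\ge-O(t)\|z-y\|.$$

Optimality of $z$ gives $\langle\nabla_yQ_\lambda(z,q'),z-y\rangle\le0$. Subtracting, we find that $2Q_\lambda(z-y,0)\le O(t)\|z-y\|$.

The positive definiteness in (P2) is uniform in $\lambda$. For each of the finitely many faces $G'$, it holds on $(\operatorname{span}G')\cap\ker D$ for all $\lambda$ in the compact set $\Lambda_{G'}$, and we may take $G'=T_\lambda$. Hence $y=d(q')+O(t)=d(q)+O(t)$. Multiplication by $t$ finishes the proof. ∎

Two limitations should be noted. Fullness cannot simply be omitted from Theorem 3.3(b): the unconstrained minimizer of $(x-p)^4$ is B-stable, although (A2) fails. Also, the Lipschitz conclusion of [13, Th. 3.3] does not extend to our hypotheses, as Example I shows.

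Condition (A3) has a precedent in the theory of optimality conditions. For convex $T$ and $q=0$, it says that the second-order term on the critical cone $S(0)$ does not depend on the multiplier. Andreani, Haeser, Mito and Ramírez [1] derived that invariance from a constant rank condition for conic programs. Theorem 3.3(b) shows that B-stability under full perturbations forces the corresponding invariance, up to constants, on every set $S(Bq)$.

APPENDIX: TWO LEMMAS ON MAPPINGS AND MINIMIZERS

The first lemma is elementary. The second is a version of the known principle that differentiability of a conjugate function forces convexity; see, for example, Soloviov [17].

LEMMA A.1: *A positively homogeneous function $d$ between finite-dimensional spaces whose graph is closed is continuous, and satisfies $\|d(q)\|\le\kappa\|q\|$ for some $\kappa$.*

PROOF: If the bound failed, rescaling would give $q_k\to0$ with $\|d(q_k)\|=1$. Closedness of the graph would then contradict $d(0)=0$. A locally bounded function with closed graph is continuous. ∎

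LEMMA A.2: *Let $Z\subset\mathbb R^n$ be closed, and let $\varphi$ be a polynomial of degree at most two. Suppose $\delta:\mathbb R^n\to Z$ is continuous and $\delta(v)$ minimizes $\varphi-\langle v,\cdot\rangle$ on $Z$ for every $v$. Then $Z$ is convex and $\varphi$ is strictly convex on $Z$. Moreover, $\delta(\nabla\varphi(y)+\nu)=y$ whenever $y\in Z$ and $\nu$ is normal to $Z$ at $y$.*

PROOF: The function $\psi(v):=\max_{y\in Z}\{\langle v,y\rangle-\varphi(y)\}$ is finite and convex, and each maximizer belongs to $\partial\psi(v)$. If $y\in\partial\psi(v)$, monotonicity gives $\langle\delta(v+tw)-y,w\rangle\ge0$ for all $w$ and all $t>0$. Letting $t\downarrow0$, we find that $y=\delta(v)$. Thus $\partial\psi(v)=\{\delta(v)\}$, and the maximizer is unique.

Let $\hat\varphi$ be the convex hull of the function equal to $\varphi$ on $Z$ and to $+\infty$ elsewhere. It is bounded below by $-\psi(0)$, its effective domain is $\operatorname{conv}Z$, and its conjugate is $\psi$. At any $y\in\operatorname{ri}\operatorname{conv}Z$ it has a subgradient $v$, and then $y\in\partial\psi(v)$ [14, Ths. 23.4, 23.5]. Hence $y=\delta(v)\in Z$. Since $Z$ is closed, it is convex.

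Such a point $y$ lies in $\operatorname{ri}Z$ and is the only minimizer of $\varphi-\langle v,\cdot\rangle$ on $Z$. The Hessian of $\varphi$ is therefore positive definite on the subspace parallel to $Z$, which gives strict convexity. The last assertion follows from the first-order optimality condition for a convex problem and uniqueness of the minimizer. ∎

REFERENCES

[1] R. Andreani, G. Haeser, L.M. Mito and H. Ramírez, "A minimal face constant rank constraint qualification for reducible conic programming", arXiv:2304.13881 (2023).

[2] M. Benko and R.T. Rockafellar, "Variational sufficiency and solution stability in optimization", arXiv:2602.18796 (2026).

[3] J.F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems (Springer, New York, 2000).

[4] F.H. Clarke, Optimization and Nonsmooth Analysis (Wiley, New York, 1983).

[5] S. Dempe, "Directional differentiability of optimal solutions under Slater's condition", Mathematical Programming 59(1993) 49-69.

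[6] D. Klatte and B. Kummer, "Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities", SIAM Journal on Optimization 16(2005) 96-119.

[7] M. Kojima, "Strongly stable stationary solutions in nonlinear programs", in: S.M. Robinson, ed., Analysis and Computation of Fixed Points (Academic Press, New York, 1980) pp. 93-138.

[8] J. Kyparisis, "Sensitivity analysis for nonlinear programs and variational inequalities with nonunique multipliers", Mathematics of Operations Research 15(1990) 286-298.

[9] J. Liu, "Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections", SIAM Journal on Control and Optimization 33(1995) 1040-1060.

[10] F. Pacaud, "Sensitivity analysis for parametric nonlinear programming: A tutorial", arXiv:2504.15851 (2025).

[11] D. Ralph and S. Dempe, "Directional derivatives of the solution of a parametric nonlinear program", Mathematical Programming 70(1995) 159-172.

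[12] S.M. Robinson, "Generalized equations and their solutions, Part II: Applications to nonlinear programming", Mathematical Programming Studies 19(1982) 200-221.

[13] S.M. Robinson, "Local structure of feasible sets in nonlinear programming, Part III: Stability and sensitivity", Computer Sciences Technical Report 552 (University of Wisconsin-Madison, 1984); Mathematical Programming Studies 30(1987) 45-66. Theorem numbers refer to the report.

[14] R.T. Rockafellar, Convex Analysis (Princeton University Press, Princeton, 1970).

[15] S. Scholtes, Introduction to Piecewise Differentiable Equations (Springer, New York, 2012).

[16] A. Shapiro, "Sensitivity analysis of nonlinear programs and differentiability properties of metric projections", SIAM Journal on Control and Optimization 26(1988) 628-645.

[17] V. Soloviov, "Duality for nonconvex optimization and its applications", Analysis Mathematica 19(1993) 297-315.
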